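# Revealing Without Overwriting: A Cube-Root Law for POMDP OPE under Finite-Memory Logging

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent exponential lower bounds for off-policy evaluation under history-dependent logging use a reset that destroys the hidden state. We ask what remains when nothing can be overwritten, in the sense that the future reveals the current state under every policy. Fix the number of logger memory states at two or more, and let the overlap, coverage, and revealing coefficients be polynomial in the horizon $H$. With $S$ states per layer and $16\le S\le\sqrt H$, the worst-case sample complexity is
$$H^{\Theta((SH)^{1/3})}.$$
Maximum likelihood attains this rate for all history-dependent targets at once. The lower bound needs only two candidate models and a log pooled from two known memoryless policies. The all-policy assumption cannot be weakened to revealing under the two pooled policies: seven states then force $H^{\Omega(\sqrt H)}$ trajectories.

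## 1 Introduction

In off-policy evaluation (OPE), trajectories collected by a logger are used to estimate the return of a different policy. Under partial observability, Zhang and Jiang (2025) obtain a polynomial guarantee when the logger is memoryless, its histories cover the latent states, and its futures reveal them.

Luo et al. (2026) and Jajoo (2026) show that three states of logger memory make the cost exponential. Their models are revealing only in a weak sense. A reset destroys the hidden bit, and the future predicts that bit because the logger's memory is correlated with it. Luo et al. recover a polynomial bound from value decoders that are valid at every history and shared by all candidate models.

This leaves open whether overwriting is the whole obstruction. Suppose that each candidate reveals its state whatever policy is run. Is a logger with a few memory states then harmless? We show that it is not, and that the cost is not exponential either.

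| Result | Logger | Revealing assumption | Trajectories |
|---|---|---|---|
| Zhang–Jiang, Thm. 5 | Memoryless | Under the logger | Polynomial |
| Luo et al., Thm. 1; Jajoo | Three memory states | Averaged over logged histories | $e^{\Omega(H)}$ |
| Luo et al., Thm. 2 | Arbitrary | Value decoders shared across models | Polynomial |
| **Theorems 1 and 2** | Fixed $m\ge2$ memory states | Under every policy, in each model | $H^{\Theta((SH)^{1/3})}$ |

*Table 1. The second row has bounded coefficients. The last row allows coefficients polynomial in $H$.*

The hard pair divides time into stages. In each stage, a small automaton guesses which of two loggers is acting. To obtain coverage, some trajectories enter the automaton midway, where its guess is unreliable, and they create a discrepancy between the models. The following stage cancels that discrepancy using a parameter $2H$ times smaller. After $k$ stages, the remainder is $H^{-\Omega(k)}$. An $S$-state automaton reaches the same error in $O(k^2/S)$ steps, so the horizon accommodates $k\asymp(SH)^{1/3}$ stages.

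The upper bound shows that no other mechanism does better. Each memory state supplies its own correspondence between the latent states of two candidates, and one must show that these correspondences agree. For a factor $H^{O(k)}$, importance weighting carries agreement backward through $k$ layers. A counting argument on a grid of accuracy levels carries it through order $k^2/S$ layers.

## 2 Setting and revealing assumptions

The true model belongs to a finite class $\mathcal M$ of finite, layered, horizon-$H$ POMDPs. The candidates share their spaces, a single initial state, and known rewards in $[0,1]$ determined by the observations. At each layer the state emits an observation, an action is chosen, and the next state is drawn given the state and action. Let $S$ be the largest number of states in a layer. Write $P_M^\pi$ for the observation–action law and $J_M(\pi)$ for the value.

The logger $\pi_b$ has **$m$ memory states** if it acts by rules $\pi_h(a\mid\mu,o)$, with $\mu\in[m]$, and its next memory is a function of $(h,\mu,o,a)$. Action overlap means $\pi_h(a\mid\mu,o)\ge1/C_A$. Let $b(\tau)$ be the belief before the layer-$h$ observation. History coverage means that, in every candidate and layer,
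$$\lambda_{\min}(\Sigma_{H,h})\ge1/C_H,\qquad \Sigma_{H,h}=\mathbb E_{\pi_b}[b(\tau)b(\tau)^\top].$$
Taking traces gives $S\le C_H$.

Let $\sigma$ be any history-dependent policy on layers $h,\dots,H$. Column $s$ of $U_h^\sigma$ is the law of the observations and actions when $\sigma$ starts from state $s$. Omitting zero rows, put
$$\Sigma_h^\sigma=(U_h^\sigma)^\top\operatorname{diag}(U_h^\sigma\mathbf 1)^{-1}U_h^\sigma,\qquad C_F^{\rm all}=\sup_{M,h,\sigma}\|(\Sigma_h^\sigma)^{-1}\|_1 .$$
This is the Zhang–Jiang revealing coefficient, maximized over policies. It is infinite in the reset constructions. The matrix $U^\top\operatorname{diag}(U\mathbf 1)^{-1}$ is column-stochastic, so
$$\|y\|_1\le C_F^{\rm all}\,\|U_h^\sigma y\|_1 .\tag{1}$$

A **pool** of two memoryless policies is a logger with $m=2$. The first observation is an independent fair coin $I$, and the logger runs policy $I$ throughout. The estimator sees $I$.

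## 3 The deferred-cancellation construction

Let $16\le S\le\sqrt H$, and set
$$r=\lfloor S/16\rfloor,\qquad k=\lfloor (rH)^{1/3}/2\rfloor,\qquad T=2k\lceil k/r\rceil,\qquad p=\frac1{2H}.$$
Then $\max\{r,3\}\le k\le\sqrt H/5$ and $k\ge(SH)^{1/3}/13$. The construction ends at layer $H_0=k+2+kT\le7k^3/r\le H$. Any remaining layers have a single state.

**The test.** Split $T$ bits into blocks of length $2k$. Output $1$ if some block has fewer than $r$ zeros, and $0$ otherwise. A layered automaton computes this with state set $Q=\{0,\dots,r\}\cup\{\mathsf{accept}\}$, starting from $0$ and counting zeros in the current block up to $r$.

Suppose the bits independently equal $I$ with probability $1-p$. If $I=0$, an error requires more than $k$ ones in some block. If $I=1$, it requires at least $r$ zeros in every block. Hence
$$\Pr(\text{output}\ne I)\le k(2kp)^k=k(k/H)^k.\tag{2}$$

**Actions and loggers.** An action consists of a bit $a$ and a label $(\nu',q')\in\{2,+,-\}\times Q$. At every layer, logger $I\in\{0,1\}$ independently draws a uniform label and a bit that equals $I$ with probability $1-p$.

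**States and observations.** There are two reservoirs $\mathsf V_0,\mathsf V_1$ and two absorbing exits $\mathsf X_1,\mathsf X_2$, all of which emit their names. The *active* states are pairs $(\nu,q)$ with type $\nu\in\{1,2,+,-\}$ and $q\in Q$. They emit only $q$, except at layer $H_0$, where every state emits its name. Unreachable states are deleted from each layer, leaving at most $4r+12\le S$.

**Entry.** The first action leads to $\mathsf V_a$. Afterwards, $\mathsf V_i$ stays in place when $a=i$. When $a\ne i$, it moves as follows, with $\alpha=1/(4H+1)$.

| Layer | From $\mathsf V_0$ | From $\mathsf V_1$ |
|---|---|---|
| $2,\dots,k$ | $\mathsf X_1$ | $\mathsf X_2$ |
| $k+1$ | $(1,0)$ | $\mathsf X_2$ |
| later | $(\nu',q')$ | $(1,q')$ with probability $\alpha$, otherwise $(2,q')$ |

**Stages.** Layers $k+2,\dots,H_0-1$ form $k$ stages of length $T$. Within a stage, an active state keeps its type and feeds the action bit to the automaton. The last transition of stage $j$ computes the output $\xi_j$ and resets $q$ to $0$. It also acts on the type, with $c_j=(-2H)^{-(j-1)}$:

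- Type $1$ moves to $\mathsf X_1$ with probability $1/2$, and to type $\pm$ with probability $(1\pm\theta c_j\xi_j)/4$.
- Type $2$ becomes type $1$ with probability $\xi_j/2$, and otherwise moves to $\mathsf X_2$.
- Types $+$ and $-$ do not change.

The two candidates are $\theta=\pm1$. The only reward is $1$ for observing type $+$ at layer $H_0$. The target plays bit $0$ for $k$ layers and bit $1$ afterwards, with a fixed label. It enters $(1,0)$ and obtains $\xi_1=1$, so its value is $(1+\theta)/4$.

## 4 Main lower bound

**Theorem 1 (Hardness without overwriting).** *Let $16\le S\le\sqrt H$. The two models above have at most $S$ states per layer, a logger that pools two known memoryless policies, and a deterministic memoryless target. They satisfy*
$$C_A\le H^2,\qquad C_H\le H^5,\qquad C_F^{\rm all}\le200.$$
*Any estimator that has error at most $1/8$ with probability at least $2/3$ in both models needs*
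$$n\ge\tfrac13H^{(SH)^{1/3}/26}$$
*trajectories.*

**Corollary 1 (Decoders must be shared).** *The polynomial guarantee of Luo et al. (2026, Thm. 2) fails if the history-conditioned value representation may depend on the generating model, even when it is bounded by a constant.*

*Proof.* Given a history, let $U,\Sigma$ belong to the logger's continuation in the generating model. For a vector $V$ of continuation values, the function $f\mapsto V^\top\Sigma^{-1}U^\top\operatorname{diag}(U\mathbf 1)^{-1}e_f$ has mean $V(s)$ given that history and state $s$. Its absolute value is at most $200$. Now apply Theorem 1. ∎

### 4.1 Cancellation in the log

Condition on $I$ and on all actions. Their law is the same in both models. They determine when the trajectory becomes active and which automaton states it visits while active. The rest of the log is determined by the time and name of its exit, or by its terminal type.

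Only the terminal types $\pm$ have probabilities that depend on $\theta$. Suppose the first active layer lies in stage $j$, with probabilities $v_1,v_2$ of types $1,2$. The $\theta$-dependent parts of the two probabilities are $\pm\theta\beta/4$, where
$$\beta=\xi_j\left(v_1c_j+\tfrac12v_2c_{j+1}\xi_{j+1}\right),\qquad \xi_{k+1}:=0.\tag{3}$$
Set $\beta=0$ if no stage contains an active layer. The conditional total variation is $|\beta|/2\le1/2$.

Entry from $\mathsf V_{1-I}$ has probability at most $p^k$. There are three other cases.

1. $I=0$ and entry occurs by the action at layer $k+1$. Then $\beta=\xi_1$, which vanishes unless the first test errs.
2. $I=0$ and entry is later. Then $v_1=0$, so $\beta=0$ unless test $j+1$ errs.
3. $I=1$. If $j<k$ and test $j+1$ is correct, then $\beta=0$, because $\alpha c_j+\frac12(1-\alpha)c_{j+1}=0$. If $j=k$, then $|\beta|\le\alpha|c_k|\le(2H)^{-k}$.

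In each case, the relevant test starts from state $0$ and reads fresh bits. By (2) and $k\le\sqrt H/5$,
$$\operatorname{TV}(P_+^{\pi_b},P_-^{\pi_b})\le3k(k/H)^k\le H^{-k/2}.\tag{4}$$

### 4.2 Coverage by the pooled log

The smallest action probability gives $C_A=6(r+2)H\le H^2$. Since $(1-p)^H\ge1/2$, a logged trajectory stays in a specified reservoir until a specified layer with probability at least $1/4$. It then leaves with a specified label with conditional probability $1/C_A$.

For every reachable state other than a type-$1$ state after layer $k+2$, the corresponding point mass therefore occurs as a belief with probability at least $1/(4C_A)$. After layer $k+2$, the same holds for each belief $\alpha e_{(1,q)}+(1-\alpha)e_{(2,q)}$.

These beliefs form a block-diagonal matrix. Each nontrivial block is $2\times2$, with determinant $\pm\alpha$ and squared Frobenius norm at most $2$. Thus $\lambda_{\min}(\Sigma_{H,h})\ge\alpha^2/(8C_A)\ge H^{-5}$.

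### 4.3 Revealing under every policy

After the first layer, the current observation separates all states except the four types with a common $q$. Fix such a block before layer $H_0$, any policy, and a signed vector $y$ on the block.

Entering $\mathsf X_1$ at the end of the current stage has probability $1/2$ from type $1$ and zero from the other types. Entering $\mathsf X_2$ then has probability at least $1/2$ from type $2$ and zero from the others. Hence $|y_1|+|y_2|\le2\|Uy\|_1$. The columns of types $+$ and $-$ have disjoint supports, so $|y_+|+|y_-|\le3\|Uy\|_1$.

By Cauchy–Schwarz, $y^\top\Sigma y\ge\|Uy\|_1^2/4\ge\|y\|_2^2/100$. A block of order four therefore has $\|\Sigma^{-1}\|_1\le200$.

### 4.4 Testing reduction

The two values are $0$ and $1/2$. An accurate estimator distinguishes the $n$-trajectory laws with both errors at most $1/3$, so their total variation is at least $1/3$. By (4), it is at most $nH^{-k/2}$. This proves Theorem 1. ∎

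**Bounded action overlap.** The loggers need not be nearly deterministic.

**Proposition 1.** *For large $H$, there is a two-model instance with a pool of two memoryless loggers, $O(\log H)$ states per layer, $C_A=36$, $C_F^{\rm all}\le200$, and $C_H=H^{O(1)}$ that requires $e^{\Omega(H^{1/3})}$ trajectories at the accuracy and confidence of Theorem 1.*

*Proof.* Let $t$ be the least odd integer above $8\log(2H)$. Take the construction with $r=1$ and horizon $H'=\lfloor H/t\rfloor$. Replace each layer by $t$ layers that hold the state and visibly count the ones played. Then apply the original transition with the majority bit and the last label.

Logger $I$ now plays bit $I$ with probability $3/4$, and there are nine labels. The majority is wrong with probability between $4^{-t}$ and $e^{-t/8}\le1/(2H')$. Sections 4.1 and 4.3 apply as before. In Section 4.2, prescribing a wrong majority and the current count has probability at least $16^{-t}=H^{-O(1)}$. The resulting bound is $\log n=\Omega((H')^{1/3}\log H')=\Omega(H^{1/3})$. ∎

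## 5 When revealing supports evaluation

**Theorem 2 (Cube-root upper bound).** *Let the logger have $m$ memory states, and put*
$$K=6HC_AC_HC_F^{\rm all},\qquad \Lambda=m(SH)^{1/3}.$$
*For all $M,N\in\mathcal M$ and every history-dependent policy $\pi$,*
$$\operatorname{TV}(P_M^\pi,P_N^\pi)\le K^{27\Lambda}\operatorname{TV}(P_M^{\pi_b},P_N^{\pi_b}).\tag{5}$$
*Consequently, if $n\ge K^{56\Lambda}\varepsilon^{-2}\log(|\mathcal M|/\delta)$, then with probability at least $1-\delta$ the maximum-likelihood candidate evaluates every policy to within $\varepsilon$.*

The bound does not depend on the number of observations. Appendix A contains the proof. Together with Theorem 1, it determines the exponent in both $S$ and $H$.

**Corollary 2 (Cube-root law).** *Fix $m\ge2$ and let $16\le S\le\sqrt H$. Consider classes of size at most $e^H$, with at most $S$ states per layer, an $m$-state logger, and the coefficient bounds of Theorem 1. The worst-case number of trajectories needed for error $1/8$ with probability $2/3$ is $H^{\Theta((SH)^{1/3})}$.*

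To see where the exponent comes from, assign each memory state an accuracy level in $\{1,\dots,g\}$. Following one memory's action rule for a step preserves its level and costs every other memory one level. At any layer, only $O(Sm)$ levels are critical, and a loss at any other level can be undone. Monotonicity then shows that only an $O(m^3S/g^2)$ fraction of the assignments is lost per layer.

Some assignment thus survives for order $g^2/(m^3S)$ layers. Each such window costs one polynomial factor, and the levels cost $K^{O(g)}$ once. Balancing $g$ against $m^3SH/g^2$ gives $g\asymp\Lambda$.

## 6 Overwriting by switching between loggers

The proof of Theorem 2 switches among the logger's rules, and it needs the state to remain recoverable along the way. Revealing under each rule separately is not enough.

**Proposition 2.** *For large $H$, there are two models with at most seven states per layer and four actions, a pool of two memoryless loggers, and a memoryless target with the following properties. The coefficients $C_A$ and $C_H$ are $O(H)$. Under each of the two loggers, $\|(\Sigma_h^\sigma)^{-1}\|_1=O(H^2)$ at every layer. Error $1/8$ with probability $2/3$ requires $H^{\Omega(\sqrt H)}$ trajectories.*

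Here each logger reads the hidden bit through its own biased sensor. A policy that keeps alternating between them triggers no reading and gradually erases the bit. Appendix B gives the construction.

## 7 Related work

Belief coverage and multi-step revealing come from work on future-dependent value functions (Uehara et al., 2023; Zhang and Jiang, 2024). Zhang and Jiang (2025, Thms. 4 and 5) analyze maximum likelihood under single-step revealing or memoryless logging. The one-step operator comparison in Appendix A.5 is of the kind they use.

The closest lower bounds are those of Luo et al. (2026) and Jajoo (2026). Jajoo notes that history-conditioned observability is a different assumption, outside his result. Luo et al. also give a variant in which appending the memory to the state preserves coverage and destroys revealing. Theorem 1 treats the opposite case, since revealing survives this lift. The sensor in Proposition 2 is modeled on their biased readout.

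Kwon et al. (2024) switch between policies at checkpoints to analyze latent MDPs. Testing with a time-varying finite memory goes back to Cover (1969); see Berg, Ordentlich, and Shayevitz (2024) for a survey. For $r=1$, our test is the tribes function of Ben-Or and Linial (1985). The seminorms in Appendix A.2 are Peetre's $K$-functionals from interpolation theory.

## 8 Discussion and conclusion

Under finite-memory logging, forbidding overwriting lowers the exponent from $H$ to $(SH)^{1/3}$, up to a logarithm. The remaining cost appears as soon as the logs of two memoryless policies are combined and coverage is checked on the union.

Two questions are not settled here. We do not know whether the linear dependence of $\Lambda$ on $m$ is sharp. Our lower bounds also use a polynomially large $C_H$, so they leave open the case in which the memory and all three coefficients are bounded.

**AI use statement.** An AI model developed the results and wrote this paper.

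**Reproducibility statement.** All claims have analytic proofs. No numerical or machine verification was performed.

## References

- M. Ben-Or and N. Linial. Collective coin flipping, robust voting schemes and minima of Banzhaf values. FOCS, 1985.
- T. Berg, O. Ordentlich, and O. Shayevitz. Statistical inference with limited memory: a survey. arXiv:2312.15225, 2024.
- T. M. Cover. Hypothesis testing with finite statistics. *Annals of Mathematical Statistics*, 1969.
- P. Jajoo. Exponential hardness of off-policy evaluation under history-dependent logging. arXiv:2609.19135, 2026.
- F. John. Extremum problems with inequalities as subsidiary conditions. *Courant Anniversary Volume*, 1948.
- J. Kwon, S. Mannor, C. Caramanis, and Y. Efroni. RL in latent MDPs is tractable: online guarantees via off-policy evaluation. arXiv:2406.01389, 2024.
- Y. Luo, P. Zhou, Z. Qin, J. Wang, Z. Fu, Y. Liu, and C. Chen. Revealing after overwriting: an exponential POMDP OPE lower bound under history-dependent logging. arXiv:2610.05063, 2026.
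- M. Uehara et al. Future-dependent value-based off-policy evaluation in POMDPs. NeurIPS, 2023.
- Y. Zhang and N. Jiang. On the curses of future and history in future-dependent value functions for off-policy evaluation. NeurIPS, 2024.
- Y. Zhang and N. Jiang. Statistical tractability of off-policy evaluation of history-dependent policies in POMDPs. ICLR, 2025. arXiv:2503.01134.

## Appendix A. Proof of the upper bound

Fix $M,N$. Write $C_F=C_F^{\rm all}$, $R=K^3$, and $\eta=5\sqrt S/R$. Add a layer $H+1$ with one state, where coverage and (1) hold trivially.

### A.1 Distances between futures

Let $B_h^M(o,a)=T_{h,a}^M\operatorname{diag}(O_h^M(o\mid\cdot))$, where $T^M$ and $O^M$ are the transition and emission kernels. Then
$$\sum_o\max_a\|B_h^M(o,a)x\|_1\le\|x\|_1.$$
On pairs $z=(x,y)$ of signed state vectors, let $B_h(o,a)$ act by $B_h^M$ on $x$ and by $B_h^N$ on $y$. Define the seminorms
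$$d_h^\sigma(z)=\|U_{h,M}^\sigma x-U_{h,N}^\sigma y\|_1,\qquad d_h(z)=\max_\sigma d_h^\sigma(z).$$
Write $d_h^\mu$ when $\sigma$ is the logger started in memory $\mu$. We have $d_{H+1}(x,y)=|x-y|$, $d_h(0,y)\le\|y\|_1$, and
$$d_h(z)=\sum_o\max_a d_{h+1}(B_h(o,a)z).\tag{6}$$

For an observation–action sequence $\tau$ preceding layer $h$, apply its operators to the initial pair $(1,1)$ to obtain $z_\tau=(x_\tau,y_\tau)$. Let $\mu(\tau)$ be its memory and $\pi_b(\tau)$ the product of its action probabilities. Write $\langle f\rangle_h=\sum_\tau\pi_b(\tau)f(\tau)$, so that $\langle\|x_\tau\|_1\rangle_h=1$. Put
$$D_h=\langle d_h(z_\tau)\rangle_h,\qquad \Delta=\|P_M^{\pi_b}-P_N^{\pi_b}\|_1=\langle d_h^{\mu(\tau)}(z_\tau)\rangle_h .$$
The sequence $D_h$ is nonincreasing, $D_{H+1}=\Delta$, and $D_1=\max_\pi\|P_M^\pi-P_N^\pi\|_1$.

Using the beliefs of $M$, set $\omega_x(\tau)=b(\tau)^\top\Sigma_{H,h}^{-1}x$, or zero if $x_\tau=0$. Then $|\omega_x|\le C_H\|x\|_1$ and $\langle\omega_x(\tau)x_\tau\rangle_h=x$. Define the linear map $G_h$ by
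$$(x,G_hx)=\langle\omega_x(\tau)z_\tau\rangle_h.\tag{7}$$
It follows that $d_h(x,G_hx)\le C_HD_h\|x\|_1$. Applying (1) in $N$ and the triangle inequality gives, for every memory $\mu$,
$$\|y-G_hx\|_1\le C_F\left[d_h^\mu(x,y)+C_HD_h\|x\|_1\right].\tag{8}$$

### A.2 Few levels are critical

For a level $\ell\in[g]$, define
$$\phi_{u,\ell}^\mu(z)=\min_{z'}\left\{d_u(z-z')+R^\ell d_u^\mu(z')\right\}.$$
This is nondecreasing in $\ell$, and $d_u^\mu\le\phi_{u,\ell}^\mu\le\min\{d_u,R^\ell d_u^\mu\}$.

A set $\mathcal C\subseteq[g]$ containing $g$ divides $[g]$ into *intervals*, whose right endpoints are the elements of $\mathcal C$. We call these elements *critical*.

**Lemma 1.** *For each layer $u$, there is such a set $\mathcal C_u$ of size at most $7Sm$ for which $|\phi_{u,\ell}^\mu-\phi_{u,\ell'}^\mu|\le\eta d_u$ for all $\mu$ whenever $\ell,\ell'$ lie in the same interval.*

*Proof.* Fix $\mu$ and work modulo $\ker d_u$, in dimension at most $2S$. By John's theorem (1948), a norm in dimension $D$ lies between some Euclidean norm and $\sqrt D$ times that norm. Apply this to $d_u$, and to $d_u^\mu$ modulo its kernel, and diagonalize. We obtain coordinates and a diagonal matrix $W\ge0$ with
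$$\|z\|_2\le d_u(z)\le\sqrt{2S}\|z\|_2,\qquad \|Wz\|_2\le d_u^\mu(z)\le\sqrt{2S}\|Wz\|_2.$$
Declare $\ell$ critical if $\ell=g$, or if for some $\mu$ a diagonal entry of $W$ lies in $(R^{-\ell-2},R^{-\ell+1})$. Each entry accounts for at most three levels, so there are at most $6Sm+1$ critical levels.

Let $\ell<\ell'$ lie in one interval. Every diagonal entry is then at least $R^{1-\ell}$ or at most $R^{-\ell'-1}$. A minimizer $z'$ for $\phi_{u,\ell}^\mu(z)$ satisfies $\|z'\|_2\le2d_u(z)$ and $\|Wz'\|_2\le R^{-\ell}d_u(z)$. Split it as $z^{\rm hi}+z^{\rm lo}$ according to the large and small entries. Then
$$d_u(z^{\rm hi})\le\frac{\sqrt{2S}}R\,d_u(z),\qquad R^{\ell'}d_u^\mu(z^{\rm lo})\le\frac{2\sqrt{2S}}R\,d_u(z).$$
Using $z^{\rm lo}$ in the definition of $\phi_{u,\ell'}^\mu(z)$ proves the claim. ∎

### A.3 A counting lemma

A *cell* of $[g]^m$ is a product of intervals of $\mathcal C$. An *up-set* is a subset of $[g]^m$ closed under increasing coordinates.

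**Lemma 2.** *Let $\mathcal V$ be an up-set and $c=|\mathcal C|$. Let $\mathcal V'$ be the union of the cells that contain a point $\boldsymbol\ell+\mathbf 1-e_i$ with $\boldsymbol\ell\in\mathcal V$ and $i\in[m]$. Then $\mathcal V'$ is an up-set, and*
$$|\mathcal V\setminus\mathcal V'|\le m(m-1)\,c\,g^{m-2}.$$

*Proof.* The shifted points that lie in $[g]^m$ form an up-set. A cell meets this up-set exactly when its top corner belongs to it. Hence $\mathcal V'$ is an up-set.

Call the points of $\mathcal V\setminus\mathcal V'$ *lost*. For a point $\boldsymbol\ell$, let $E$ be the set of coordinates at which it is critical. If $E\subseteq\{i\}$, then $\boldsymbol\ell+\mathbf 1-e_i$ lies in the cell of $\boldsymbol\ell$. So a lost point has $|E|\ge2$.

Suppose two lost points $\boldsymbol\ell,\boldsymbol\ell'$ have the same $E$, agree outside $E$, and satisfy $\ell_i'>\ell_i$ on $E$. The point $\boldsymbol\ell''=\boldsymbol\ell'+\mathbf 1_{E^c}$ lies in the cell of $\boldsymbol\ell'$, and $\boldsymbol\ell''\ge\boldsymbol\ell+\mathbf 1$. Thus $\boldsymbol\ell''-\mathbf 1+e_1\in\mathcal V$, which puts $\boldsymbol\ell'$ in $\mathcal V'$. This is a contradiction.

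Now fix $E$, with $|E|=j$, and fix the other coordinates. Identify $\mathcal C^j$ with $[c]^j$ in increasing order. This grid has at most $jc^{j-1}$ lines in direction $\mathbf 1$, and each contains at most one lost point. The number of lost points is therefore at most
$$\sum_{j\ge2}\binom mj jc^{j-1}(g-c)^{m-j}=m\left[g^{m-1}-(g-c)^{m-1}\right]\le m(m-1)\,c\,g^{m-2}.\qquad∎$$

### A.4 Agreement across memory states

**Lemma 3.** *Let $L\ge1$, $g=\lceil3\sqrt{m^3SL}\rceil$, and $h\le t\le\min\{h+L,H+1\}$. Define the seminorms*
$$\psi^\mu(z)=R^gd_h^\mu(z)+H\eta\,d_h(z)+C_HD_t\|x\|_1 .$$
*If $z_\mu=(x_\mu,y_\mu)$, $\mu\in[m]$, are pairs at layer $h$ with $\sum_\mu x_\mu=0$, then*
$$\Big\|\sum_\mu y_\mu\Big\|_1\le C_F^2\sum_\mu\psi^\mu(z_\mu).$$

*Proof.* Put $w_u(y)=\min_\sigma\|U_{u,N}^\sigma y\|_1$. By (1), $\|y\|_1/C_F\le w_u(y)\le\|y\|_1$. Call $\boldsymbol\ell\in[g]^m$ *valid at $u$* if
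$$w_u\Big(\sum_iy_i\Big)\le C_F\sum_{i=1}^m\left[\phi_{u,\ell_i}^{\mu_i}(z_i)+(t-u)\eta\,d_u(z_i)+C_HD_t\|x_i\|_1\right]\tag{9}$$
for all memories $\mu_1,\dots,\mu_m$, not necessarily distinct, and all pairs with $\sum_ix_i=0$. At $u=t$ every point is valid, by (8) and the identity $\sum_iy_i=\sum_i(y_i-G_tx_i)$.

Suppose $\boldsymbol\ell$ is valid at $u+1$. Fix memories and pairs at layer $u$, and an index $i$. Apply (9) to the pairs $B_u(o,a)z_j$ with their updated memories. Multiply by $\pi_u(a\mid\mu_i,o)$ and sum over $o,a$. The terms behave as follows.

- The left side is at least $w_u(\sum_jy_j)$, since this action rule followed by minimizing continuations is one policy.
- The sums of the $d_{u+1}$ and $\ell_1$ terms are at most $d_u(z_j)$ and $\|x_j\|_1$.
- The $i$th $\phi$ term sums to at most $\phi_{u,\ell_i}^{\mu_i}(z_i)$. To see this, apply $B_u(o,a)$ to a minimizing decomposition of $z_i$.
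- Each other $\phi$ term sums to at most $\phi_{u,\ell_j+1}^{\mu_j}(z_j)$. The argument is the same, using $\pi_u(a\mid\mu_i,o)\le R\,\pi_u(a\mid\mu_j,o)$.

Thus (9) holds at $u$ for $\boldsymbol\ell+\mathbf 1-e_i$, with $(t-u-1)\eta$ in place of $(t-u)\eta$. If this point lies in $[g]^m$, Lemma 1 shows that its whole cell is valid at $u$.

Start with $[g]^m$ at layer $t$ and apply Lemma 2 at each preceding layer. At least $g^m-7Sm^3Lg^{m-2}>0$ points are valid at $h$. Take one, and use $\phi_{h,\ell}^\mu\le R^gd_h^\mu$ and $\|y\|_1\le C_Fw_h(y)$. ∎

### A.5 Completing the proof

Keep $L,g,h,t$ as in Lemma 3. At layer $u$, set $e_\tau=y_\tau-G_ux_\tau$ and $\mathcal E_u=\langle\|e_\tau\|_1\rangle_u$. By (7),
$$(0,e_\tau)=z_\tau-\sum_{\tau'}\pi_b(\tau')\,\omega_{x_\tau}(\tau')\,z_{\tau'}.$$
Group the terms on the right by memory, apply Lemma 3 at layer $u$, and average over $\tau$. Since $D_u\le D_h$, we obtain
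$$\mathcal E_u\le2C_HC_F^2\left[R^g\Delta+H\eta D_h+C_HD_t\right],\qquad h\le u\le t.\tag{10}$$

Next consider the seminorm
$$\chi_u(x)=\sum_o\max_a\left\|B_u^N(o,a)G_ux-G_{u+1}B_u^M(o,a)x\right\|_1 .$$
At $x=x_\tau$, the vector inside the norm equals $e_{\tau oa}-B_u^N(o,a)e_\tau$. Overlap gives $\langle\chi_u(x_\tau)\rangle_u\le C_A\mathcal E_{u+1}+\mathcal E_u$. By (7),
$$\chi_u(x)\le C_H(C_A\mathcal E_{u+1}+\mathcal E_u)\|x\|_1 .$$

Let $\Gamma_u=\max_{\|x\|_1\le1}d_u(x,G_ux)$. Equation (6) yields
$$\Gamma_u\le\Gamma_{u+1}+C_H(C_A\mathcal E_{u+1}+\mathcal E_u).$$
Also $D_h\le\Gamma_h+\mathcal E_h$ and $\Gamma_t\le C_HD_t$. Combining these with (10),
$$D_h\le C_HD_t+3HC_AC_H\max_{h\le u\le t}\mathcal E_u\le C_HD_t+\frac{K^2}6\left[R^g\Delta+H\eta D_h+C_HD_t\right].$$
Because $S\le C_H$, we have $H\eta\le K^{-2}$. Absorbing the $D_h$ term gives
$$D_h\le R\,(R^g\Delta+D_t).\tag{11}$$

If $\Lambda>H$, then (5) follows from $D_1\le C_A^H\Delta$. Otherwise take $L=\lceil H/\Lambda\rceil\le2H/\Lambda$. Then $g\le1+5\Lambda$, and at most $1+\Lambda$ windows cover the horizon. Iterating (11),
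$$D_1\le R^{g+\Lambda+2}\Delta\le R^{9\Lambda}\Delta,$$
which is (5).

Finally, suppose a candidate's logged law has total variation $v$ from the truth. Their Hellinger affinity is at most $\sqrt{1-v^2}$. Markov's inequality for the square root of the likelihood ratio shows that this candidate has likelihood at least that of the truth with probability at most $e^{-nv^2/2}$. A union bound gives $v^2\le2\log(|\mathcal M|/\delta)/n$ for the selected candidate, with probability at least $1-\delta$. By (5), every value error is then at most $HK^{27\Lambda}v\le\varepsilon$. This proves Theorem 2. ∎

## Appendix B. Proof of Proposition 2

**Construction.** Let $p=1/(2H)$, $L=\lfloor\sqrt{H-1}\rfloor$, and $\gamma_j=p^{j-1}/4$. Actions are pairs $(a,a')\in\{\pm1\}^2$. Logger $I\in\{\pm1\}$ plays $a=I$ with probability $1-p$ and draws $a'$ uniformly, independently at each layer. The checkpoints are $h_j=1+jL$ for $0\le j\le L$. Layers after $h_L$ have one state.

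At layers in $(h_j,h_{j+1}]$, the state has a visible coordinate $q$. It equals the common value of the actions $a$ played from $h_j$ onward, or $0$ if they disagree. In the first stage, a disagreement instead leads to a visible absorbing state. Unreachable states are deleted.

After $h_1$, nonabsorbed states also carry a hidden bit $Z$, which changes only at checkpoints. At $h_j$, for $1\le j<L$, the transition in model $\theta=\pm1$ draws
$$Z'\sim\operatorname{Ber}\left(\tfrac12+\tfrac{a'}4+\theta q\gamma_j\right)\ \text{ if }q\ne0,\qquad Z'\sim\operatorname{Ber}(pZ)\ \text{ if }q=0.$$
For $2\le j<L$, the observation at $h_j$ includes a reading whenever $q\ne0$:
$$Y\sim\operatorname{Ber}\left(\tfrac14+\tfrac12(Z-\theta q\gamma_{j-1})\right).$$
At $h_L$, it includes $Y\sim\operatorname{Ber}(\frac14+\frac Z2)$ for every $q$.

The target plays $a=1$ for $L$ layers and $a=-1$ afterwards, with $a'$ uniform. The only reward is the reading at $h_2$, taken to be zero if absent. The target's value is $\frac12+\frac\theta4$.

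**The logs.** In $(h_j,h_{j+1}]$, before any new reading, the conditional mean of $Z$ is $\zeta+\theta\bar q\gamma_j$. Here $\zeta$ does not depend on $\theta$, and $\bar q$ is the latest nonzero value of $q$ at $h_1,\dots,h_j$. This follows by induction from $\gamma_j=p\gamma_{j-1}$.

As long as no checkpoint shows $q=-I$, the offset cancels the bias in every reading before $h_L$. The means of the last reading differ by $\gamma_{L-1}$. Coupling the two logs gives
$$\operatorname{TV}(P_+^{\pi_b},P_-^{\pi_b})\le Lp^L+\gamma_{L-1}\le p^{L-2}.$$
The reduction in Section 4.4 yields $n\ge\frac13(2H)^{L-2}$.

**Coefficients.** Overlap is $C_A=4H$. The states without a hidden bit each occur as a point-mass belief with probability at least $p/2$.

For each reachable $q$ after $h_1$, consider histories in which every $a$ equals $I$, except for the last one when $q=0$. Split them by the value of $a'$ at the preceding checkpoint. Each part has probability at least $p/8$, and the two conditional means of $Z$ differ by $1/2$. The two belief vectors have a Gram matrix with determinant $1/4$ and trace at most $2$. Hence $C_H\le64/p$.

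Finally, start either logger from a state with a hidden bit. With probability at least $1/2$, its actions trigger a reading after at most one replacement of $Z$ by $\operatorname{Ber}(pZ)$. The actions are independent of $Z$, so the futures from $Z=0$ and $Z=1$ have total variation at least $p/4$. The corresponding $2\times2$ Gram block is doubly stochastic. By Cauchy–Schwarz, its nontrivial eigenvalue is at least $p^2/16$, and its inverse $1$-norm is the reciprocal of that eigenvalue. The revealing coefficient is therefore at most $64H^2$. ∎
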